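\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Sample and Communication Bounds for\\ Local TD Updates in Decentralized MARL Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fully decentralized policy evaluation for multi-agent reinforcement learning (MARL), agents with private rewards estimate a common value function by exchanging parameters with their neighbors. For average rewards, Hairi, Zhang and Liu showed that local temporal difference (TD) updates reach mean-square error $\mathcal O(\epsilon)$ with $\mathcal O(\epsilon^{-1}\log^2(1/\epsilon))$ samples and $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ communication rounds. Their proof imports a finite-time theorem on Markovian stochastic approximation and a theorem on consensus. We give a short proof that uses neither. The Markovian noise is handled by expanding one matrix product, and the consensus error by Doeblin's argument. The resulting bound implies the original one and saves a logarithmic factor in samples. We also state a step-size condition that the original proof uses implicitly, and show that some such condition is necessary.
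\end{abstract}

\section{Introduction}

1) {\bf Background and Motivation:}
Decentralized TD learning usually spends one communication round on each sample. Hairi, Zhang and Liu~\cite{HZL} studied the variant in which every agent takes $K$ local steps between rounds. Their main result \cite[Theorem~1]{HZL} is a finite-time error bound that permits $K$ of order $\epsilon^{-1/2}\log(1/\epsilon)$. Its proof bounds the disagreement among agents using a result of Nedi\'c and Ozdaglar~\cite{NO}, and leaves the main difficulty, the convergence of the network average, to a theorem of Srikant and Ying~\cite{SY}. We ask: \emph{how short can the proof be when all of this work is included?}

\smallskip
\noindent 2) {\bf Technical Challenges:}
A complete proof must deal with three obstacles.
\begin{itemize}
\item \emph{Markovian noise.} Given the past, a TD step is biased, and the bias has the same order as the drift toward the solution.
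\item \emph{Unbounded iterates.} There is no projection, so the noise grows with the error.
\item \emph{Agent drift.} Different rewards pull the agents apart between rounds.
\end{itemize}

\noindent 3) {\bf Main Results and Contribution:}
\begin{itemize}
\item We prove the theorem of \cite{HZL} from elementary linear algebra and the geometric convergence of finite Markov chains. After a constant coordinate is appended, the averaged recursion becomes $z_{t+1}=(I+\beta M_t)z_t$. A one-step calculation with a state-dependent quadratic form then removes the first two obstacles together. The third takes a few lines, because TD steps and consensus steps multiply the disagreement matrix on opposite sides.
\item The proof covers every step size for which the argument of \cite{HZL} applies. The statement printed there omits the step-size hypothesis of \cite{SY}, and we show by example that it is false without a hypothesis of this kind.
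\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algorithm. Section~\ref{sec:conv} states and discusses the results, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:avg} and~\ref{app:main}. The example, which they do not use, is in Appendix~\ref{app:ex}.

\section{Related work}\label{sec:related}

Two lines of research bear on this note.

\smallskip
\noindent{\bf 1) Multi-agent policy evaluation:}
Zhang et al.~\cite{ZYL} proved asymptotic convergence of a consensus-based critic for average rewards. Doan et al.~\cite{DMR} gave finite-time bounds for discounted rewards. Both methods communicate after every sample. The algorithm and theorem treated here are from \cite{HZL}, and we keep that paper's split of the error into a consensus part and an average part. Our estimate on powers of the weight matrix is Doeblin's classical minorization argument; see \cite[proof of Theorem~4.9]{LP}.

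\smallskip
\noindent{\bf 2) Single-agent policy evaluation and stochastic approximation:}
Stability of the mean dynamics of average-reward TD is due to Tsitsiklis and Van Roy~\cite{TV}. Srikant and Ying~\cite{SY} obtain finite-time bounds by conditioning one mixing time into the past and estimating how far the iterate has since moved. Mitra~\cite{Mitra} simplifies this route by first proving inductively that the iterates are bounded in mean square. Wang et al.~\cite{WLG} use a Lyapunov function that looks several updates ahead.

We follow another classical route, the perturbed Lyapunov function method~\cite{KY}, which is closely tied to the Poisson equation~\cite{BMP}. Haque and Maguluri~\cite{HM} use the Poisson equation to obtain finite-time bounds with no mixing-time logarithm, so that saving is already known for a single agent. The closest argument to ours is that of Liu, Xie and Zhang~\cite{LXZ} for decreasing step sizes. They add a Poisson correction to the Lyapunov function, shift it to be nonnegative, and derive a one-step drift inequality. State-dependent quadratic forms are also standard for Markov jump linear systems, whose connection to TD is developed in \cite{HS,GH}. We claim none of these ideas. Our simplification is to apply a finite correction to the homogeneous form of the recursion, where the method reduces to a single matrix identity.

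\section{Distributed policy evaluation with average rewards}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for the all-ones vector.

\subsection{System Model}
There are $N$ agents at the vertices of a connected undirected graph. All observe a state $s_t$ in a finite set $\mathcal S$. They draw a joint action $a_t\sim\pi(\cdot|s_t)$ from a fixed policy, and the next state is $s_{t+1}\sim P(\cdot|s_t,a_t)$. Agent $i$ privately receives $r^i_{t+1}=r^i(s_t,a_t)$. A bar denotes an average over agents, as in $\bar r=\frac1N\sum_i r^i$. We write $\E_d$ for expectation over a transition $(s,a,s')$ started from the stationary distribution $d$. The average reward is $J_\pi=\E_d[\bar r(s,a)]$.

\subsection{Technical Assumptions}
The assumptions are those of \cite{HZL}.

\begin{assumption}\label{a:chain}
The chain $(s_t)$ is irreducible and aperiodic.
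\end{assumption}
\begin{assumption}\label{a:rew}
All rewards satisfy $|r^i(s,a)|\le r_{\max}$.
\end{assumption}
\begin{assumption}\label{a:net}
The weight matrix $A\in\mathbb R^{N\times N}$ is doubly stochastic. Its entries are at least $\eta>0$ on the diagonal and on the edges of the graph, and are zero elsewhere.
\end{assumption}
\begin{assumption}\label{a:feat}
Values are approximated by $\phi(s)^\top w$, where $\phi(s)\in\mathbb R^n$ and $\|\phi(s)\|\le1$. The matrix $\Phi$ with rows $\phi(s)^\top$ has full column rank, and $\one$ is not in its range.
\end{assumption}

From Markov chain theory we need only the convergence theorem \cite[Theorem~4.9]{LP}: under Assumption~\ref{a:chain}, the law of $s_k$ tends to $d$ geometrically fast in total variation, from every initial state.

\section{Decentralized TD Learning with Local Updates}\label{sec:alg}

Fix a step size $\beta>0$ and initial values $w^i_{0,0}\in\mathbb R^n$ and $\mu^i_{0,0}\in\mathbb R$. Put $\phi_t=\phi(s_t)$ and $\Delta_t=\phi_{t+1}-\phi_t$. Algorithm~1 of \cite{HZL} runs rounds $l=0,\dots,L-1$, each with local steps $k=0,\dots,K-1$. At time $t=lK+k$, agent $i$ computes
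\begin{equation}\label{eq:local}
\begin{aligned}
\mu^i_{l,k+1}&=(1-\beta)\mu^i_{l,k}+\beta r^i_{t+1},\\
w^i_{l,k+1}&=(I+\beta\phi_t\Delta_t^\top)w^i_{l,k}+\beta(r^i_{t+1}-\mu^i_{l,k})\phi_t .
\end{aligned}
\end{equation}
Each round ends with one consensus step, which acts on $w$ only:
\begin{equation}\label{eq:cons}
w^i_{l+1,0}=\sum_jA_{ij}w^j_{l,K},\qquad \mu^i_{l+1,0}=\mu^i_{l,K}.
\end{equation}
The output $\{w^i_{L,0}\}$ thus costs $KL$ samples and $L$ communication rounds.

\section{Convergence Analysis}\label{sec:conv}

The target is the TD fixed point $w^*=-\Psi^{-1}b$, where\footnote{The display defining these quantities in \cite[Section~5]{HZL} transposes $\Psi$ and is ambiguous about whether $J_\pi$ lies inside the sum over agents. We use the mean dynamics of \cite[Appendix~A]{HZL}, which are those of the algorithm.}
\[
\Psi=\E_d\big[\phi(s)(\phi(s')-\phi(s))^\top\big],\qquad
b=\E_d\big[\phi(s)(\bar r(s,a)-J_\pi)\big].
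\]
To see that $\Psi$ is invertible, let $u\ne0$. The function $f=\Phi u$ is nonconstant by Assumption~\ref{a:feat}, so stationarity and irreducibility give $u^\top\Psi u=-\frac12\E_d[(f(s')-f(s))^2]<0$. Hence all eigenvalues of $\Psi$, and so of
\[
\tilde\Psi=\begin{pmatrix}-1&0\\-\E_d[\phi(s)]&\Psi\end{pmatrix},
\]
have negative real part. The positive definite matrix $U=\int_0^\infty e^{t\tilde\Psi^\top}e^{t\tilde\Psi}\,dt$ therefore solves
\begin{equation}\label{eq:lyap}
\tilde\Psi^\top U+U\tilde\Psi=-I.
\end{equation}
Let $\lambda$ and $\lambda_{\min}$ be its largest and smallest eigenvalues. Testing \eqref{eq:lyap} on an eigenvector of $\tilde\Psi$ with eigenvalue $-1$ shows that $\lambda\ge\frac12$.

For $t=lK+k$, define the error of the average and its extension by a constant coordinate:
\[
x_t=\begin{pmatrix}\bar\mu_{l,k}-J_\pi\\ \bar w_{l,k}-w^*\end{pmatrix},\qquad
z_t=\begin{pmatrix}x_t\\ \nu\end{pmatrix},\qquad \nu=1+4r_{\max}+2\|w^*\|.
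\]
Since \eqref{eq:cons} preserves averages, averaging \eqref{eq:local} gives, for every $t$,
\begin{equation}\label{eq:z}
z_{t+1}=(I+\beta M_t)z_t,\qquad
M_t=\begin{pmatrix}
-1&0&(\bar r_{t+1}-J_\pi)/\nu\\
-\phi_t&\phi_t\Delta_t^\top&(\bar r_{t+1}-J_\pi+\Delta_t^\top w^*)\phi_t/\nu\\
0&0&0
\end{pmatrix}.
\end{equation}
The last column has norm at most $1$, so $\|M_t\|\le\|M_t\|_F\le\sqrt7<3$. Since $b+\Psi w^*=0$, the stationary mean of $M_t$ is $M=\operatorname{diag}(\tilde\Psi,0)$. We measure mixing by
\[
D_k=\max_s\big\|\E[M_k\mid s_0=s]-M\big\|,\qquad
m=\min\{k\ge0:D_k\le32\beta\},\qquad
\theta=2+\sum_{k<m}D_k .
\]
The $D_k$ are at most $6$ and decay geometrically. Thus $m$ is finite, and $\theta\le\theta_\infty:=2+\sum_{k\ge0}D_k$, which is finite and independent of $\beta$. The factor $32$ serves only the comparison in Section~\ref{sec:disc}.

\subsection{Supporting Lemmas}

Let $Q_{l,k}\in\mathbb R^{n\times N}$ have columns $w^i_{l,k}-\bar w_{l,k}$. The first lemma bounds this consensus error. We state it for $N\ge2$; when $N=1$ the error is zero and any $\rho\in(0,1)$ may be used below.

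\begin{lemma}\label{lem:cons}
Let Assumptions~\ref{a:rew}--\ref{a:feat} hold, and let
\begin{equation}\label{eq:betaK}
\beta K\le\min\Big\{\frac12,\frac{\eta^{N-1}}{4(1-\eta^{N-1})}\Big\}.
\end{equation}
Then $\rho:=e^{2\beta K}(1-\eta^{N-1})$ lies in $(0,1)$, and on every sample path
\[
\|Q_{L,0}\|_F\le\kappa_1\rho^L\|Q_{0,0}\|_F+\frac{\kappa_2\beta K}{1-\rho},
\]
where $\kappa_1=2$, $\kappa_2=4\sqrt N\,\hat r$ and $\hat r=\max\{r_{\max},|\mu^1_{0,0}|,\dots,|\mu^N_{0,0}|\}$.
\end{lemma}

The second lemma bounds the error of the average.

\begin{lemma}\label{lem:avg}
Let Assumptions~\ref{a:chain}--\ref{a:feat} hold, and let
\begin{equation}\label{eq:small}
400\,\lambda\theta\beta\le1.
\end{equation}
Put $c_1=0.9/\lambda$, $c_2=1.02\,\lambda/\lambda_{\min}$ and $c_3=53\lambda^2\nu^2\theta_\infty/\lambda_{\min}$. Then $c_1\beta<1$, and for every $T\ge0$,
\[
\E\|x_T\|^2\le c_2(1-c_1\beta)^T\|x_0\|^2+\frac{53\lambda^2\nu^2}{\lambda_{\min}}\,\theta\beta
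\le c_2(1-c_1\beta)^T\|x_0\|^2+c_3\beta .
\]
\end{lemma}

Condition \eqref{eq:small} holds in particular for all $\beta\le1/(400\lambda\theta_\infty)$.

\subsection{Main Results}

\begin{theorem}\label{thm}
Let Assumptions~\ref{a:chain}--\ref{a:feat} and conditions \eqref{eq:betaK} and \eqref{eq:small} hold. With the constants of Lemmas~\ref{lem:cons} and~\ref{lem:avg}, the error $\mathcal E_L:=\E\sum_{i=1}^N\|w^i_{L,0}-w^*\|^2$ satisfies
\begin{equation}\label{eq:new}
\mathcal E_L\le n\Big(\kappa_1\rho^L\|Q_{0,0}\|+\frac{\kappa_2\beta K}{1-\rho}\Big)^2
+N\Big(c_2(1-c_1\beta)^{KL}\|x_0\|^2+c_3\beta\Big).
\end{equation}
Consequently the bound of \cite[Theorem~1]{HZL} holds, whatever the value of the mixing time $\tau(\beta)\ge1$:
\begin{align}
\mathcal E_L\le{}&2n\Big(\kappa_1\rho^L\|Q_{0,0}\|+\frac{\kappa_2\beta K}{1-\rho}\Big)^2+2Nc_3\beta\tau(\beta)\nonumber\\
&+2Nc_2(1-c_1\beta)^{KL-\tau(\beta)}\Big(\sqrt{\|\bar w_{0,0}-w^*\|^2+(\bar\mu_{0,0}-J_\pi)^2}+\frac{r_{\max}}3\Big)^2.\label{eq:old}
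\end{align}
Moreover, $\mathcal E_L=\mathcal O(\epsilon)$ as $\epsilon\to0$ for $L=\Theta(\epsilon^{-1/2}\log(1/\epsilon))$, with a large enough implied constant, under either of the following choices:
\begin{enumerate}
\item[(a)] $\beta=\Theta(\epsilon/\log(1/\epsilon))$ and $K=\Theta(\epsilon^{-1/2}\log(1/\epsilon))$, which uses $KL=\mathcal O(\epsilon^{-1}\log^2(1/\epsilon))$ samples;
\item[(b)] $\beta=\Theta(\epsilon)$ and $K=\Theta(\epsilon^{-1/2})$, which uses $KL=\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ samples.
\end{enumerate}
\end{theorem}

Choice (a) is the one made in \cite{HZL}. The next result explains why a condition such as \eqref{eq:small} must appear.

\begin{proposition}\label{prop}
For every $\beta>0$ there are an instance satisfying Assumptions~\ref{a:chain}, \ref{a:rew} and~\ref{a:feat} and an initialization such that $\mathcal E_L\to\infty$ as $L\to\infty$, for every $K$ and every weight matrix satisfying Assumption~\ref{a:net}.
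\end{proposition}

For example, $N=2$, $\eta=\frac12$, $K=1$ and $\beta=\frac18$ satisfy \eqref{eq:betaK}, yet the error can diverge. So \eqref{eq:old} does not follow from \eqref{eq:betaK} alone.

\subsection{Discussion}\label{sec:disc}

\noindent{\bf 1) Step sizes in comparison with the original proof:}
Condition \eqref{eq:small} is weaker than what the proof in \cite{HZL} needs. That proof divides the coefficients of the recursion for $x_t$ by $4$ and applies \cite[Theorem~7]{SY}. After this scaling the step size is $4\beta$ and the Lyapunov matrix is $4U$, so the hypothesis of that theorem implies
\[
62\,(4\lambda)(4\beta)\,\tau'\le0.05 .
\]
Here $\tau'\ge1$ is a time after which the conditional means of the scaled matrix and the scaled offset are both within $4\beta$ of their limits. It follows that $D_{\tau'}\le32\beta$, so $m\le\tau'$ and $\theta\le8\tau'$. Hence $400\lambda\theta\beta\le3200\lambda\beta\tau'<1$.

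\smallskip
\noindent{\bf 2) Constants in comparison with the original statement:}
Theorem~1 of \cite{HZL} leaves its constants unspecified, but values are listed elsewhere in that paper. Our $c_1$ equals the listed one, and our $\kappa_1$, $\rho$ and $c_2$ are smaller. So is our $\kappa_2$ when $|\mu^i_{0,0}|\le r_{\max}$, which the proof there uses tacitly. The value listed for $c_3$ puts $r_{\max}$ in place of the noise bound of \cite{SY}, which also involves $w^*$. We do not claim that numerical value. Our $c_3$ is independent of $\beta$, $K$ and $L$, as the theorem requires.

\smallskip
\noindent{\bf 3) The proof in comparison with other approaches:}
The proofs in \cite{SY,Mitra} compare iterates that are one mixing time apart. This takes three preliminary lemmas in \cite{SY}, and three lemmas and a boundedness induction in \cite{Mitra}. Our proof compares only $z_t$ with $z_{t+1}$, so it needs no displacement estimate, initial phase or a priori bound. The proofs in \cite{HM,LXZ} also cover nonlinear recursions. They combine a smoothness inequality with Lipschitz estimates for a Poisson solution that depends on the iterate. Here the correction is a finite sum of matrices that depend only on the state. The additive noise, the multiplicative noise and the change in the correction are all accounted for by the product \eqref{eq:expand} below.

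\section{Conclusion}\label{sec:concl}

The guarantee of \cite{HZL} for local TD updates follows from a one-step drift inequality for the network average and a pathwise bound on the disagreement, both of which have short direct proofs. The same argument gives sample complexity $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ at unchanged communication complexity. The step size must be small in a way that depends on the instance.

\appendix

\section{Convergence of the Average: Proof of Lemma~\ref{lem:avg}}\label{app:avg}

Since $\lambda\ge\frac12$ and $\theta\ge2$, condition \eqref{eq:small} gives $\beta\le1/400$ and $c_1\beta<1$. Write $\E_t$ for expectation given $s_0,a_0,\dots,s_t$; this history determines $z_t$.

\smallskip
\noindent{\bf 1) The quadratic form.}
Put $\hat U=\operatorname{diag}(U,0)$ and $\Pi=\operatorname{diag}(I_{n+1},0)$. Then $z_t^\top\Pi z_t=\|x_t\|^2$, and \eqref{eq:lyap} reads $M^\top\hat U+\hat UM=-\Pi$. With $\sigma=\sum_{k<m}D_k=\theta-2$, define the symmetric matrices
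\[
F_k(s)=\E\big[M_k^\top\hat U+\hat UM_k\mid s_0=s\big]+\Pi,\qquad
H(s)=2\lambda\sigma I+\sum_{k<m}F_k(s).
\]
We have $\|F_k(s)\|\le2\lambda D_k$, so $0\preceq H(s)\preceq4\lambda\sigma I$ and $\|F_m(s)\|\le64\lambda\beta$. The Markov property gives $\E_tF_k(s_{t+1})=F_{k+1}(s_t)$, and therefore
\begin{equation}\label{eq:tele}
\E_t\big[M_t^\top\hat U+\hat UM_t+H(s_{t+1})\big]=H(s_t)-\Pi+F_m(s_t).
\end{equation}
Our Lyapunov function is $Y_t=z_t^\top(\hat U+\beta H(s_t))z_t$. It satisfies
\begin{equation}\label{eq:sand}
\lambda_{\min}\|x_t\|^2\le Y_t\le\lambda\|x_t\|^2+4\lambda\sigma\beta\|z_t\|^2 .
\end{equation}

\noindent{\bf 2) One step.}
Write $H'=H(s_{t+1})$ and multiply out:
\begin{equation}\label{eq:expand}
(I+\beta M_t)^\top(\hat U+\beta H')(I+\beta M_t)
=\hat U+\beta\big(M_t^\top\hat U+\hat UM_t+H'\big)+\beta^2R_t .
\end{equation}
Here $R_t=M_t^\top\hat UM_t+M_t^\top H'+H'M_t+\beta M_t^\top H'M_t$, so $\|R_t\|\le9\lambda+7\|H'\|\le\lambda(9+28\sigma)$. By \eqref{eq:z}, $Y_{t+1}$ is the value of the form \eqref{eq:expand} at $z_t$. Hence \eqref{eq:tele} yields
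\[
\E_tY_{t+1}\le Y_t-\beta\|x_t\|^2+\lambda(73+28\sigma)\beta^2\|z_t\|^2 .
\]
By \eqref{eq:sand} and $c_1\le2$, we have $c_1Y_t\le0.9\|x_t\|^2+8\lambda\sigma\beta\|z_t\|^2$. Since $73+36\sigma\le40\theta$, it follows that
\begin{align*}
\E_tY_{t+1}&\le(1-c_1\beta)Y_t-0.1\beta\|x_t\|^2+40\lambda\theta\beta^2\big(\|x_t\|^2+\nu^2\big)\\
&\le(1-c_1\beta)Y_t+40\lambda\theta\beta^2\nu^2,
\end{align*}
where the last step uses \eqref{eq:small}.

\smallskip
\noindent{\bf 3) Iteration.}
Taking expectations and summing a geometric series gives
\[
\E Y_T\le(1-c_1\beta)^T\,\E Y_0+45\lambda^2\nu^2\theta\beta .
\]
By \eqref{eq:sand}, \eqref{eq:small} and $\lambda\ge\frac12$, we have $Y_0\le1.02\lambda\|x_0\|^2+8\lambda^2\nu^2\theta\beta$. The lemma now follows from $\lambda_{\min}\|x_T\|^2\le Y_T$. \qed

\section{Proofs of Lemma~\ref{lem:cons} and Theorem~\ref{thm}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:cons}}

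Put $\alpha=\eta^{N-1}$. Each row of $A$ has at least two entries of size at least $\eta$, so $\alpha\le2^{1-N}$. Since $e^x<1+2x$ on $(0,1]$, condition \eqref{eq:betaK} gives $0<\rho<(1+4\beta K)(1-\alpha)\le1$.

\smallskip
\noindent{\bf 1) Powers of $A$.}
The graph is connected and $A_{ii}\ge\eta$, so every entry of $A^{N-1}$ is at least $\alpha$. Thus $A^{N-1}-\alpha\one\one^\top$ is nonnegative, with all row and column sums equal to $1-N\alpha$. Its norm is therefore at most $1-N\alpha\le(1-\alpha)^N$; in the same way $\|A\|\le1$. If $X\one=0$, then $XA^\top\one=0$ and $X(A^{N-1})^\top=X(A^{N-1}-\alpha\one\one^\top)^\top$. For such $X$ and all $j\ge0$ we obtain
\begin{equation}\label{eq:doeblin}
\|X(A^\top)^j\|_F\le(1-\alpha)^{N\lfloor j/N\rfloor}\|X\|_F\le2(1-\alpha)^j\|X\|_F ,
\end{equation}
where the last step uses $(1-\alpha)^{N-1}\ge1-(N-1)2^{1-N}\ge\frac12$.

\smallskip
\noindent{\bf 2) Summing the contributions.}
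By \eqref{eq:local}, a local step maps $Q$ to $B_tQ+C_t$, where $B_t=I+\beta\phi_t\Delta_t^\top$ has norm at most $e^{2\beta}$. The columns of $C_t$ are the vectors $\beta(r^i_{t+1}-\mu^i_{l,k})\phi_t$ with their mean subtracted. Each $\mu^i_{l,k}$ is a convex combination of $\mu^i_{0,0}$ and rewards, so $\|C_t\|_F\le2\beta\sqrt N\hat r$. By \eqref{eq:cons}, a consensus step maps $Q$ to $QA^\top$.

Hence $Q_{L,0}$ is a sum of one term for $Q_{0,0}$, which enters in round $0$, and one term for each $C_t$. Each of these matrices $X$ satisfies $X\one=0$. If it enters in round $l$, it is multiplied on the left by at most $K(L-l)$ matrices $B_t$, and on the right by $(A^\top)^{L-l}$. By \eqref{eq:doeblin}, its term has Frobenius norm at most $2\rho^{L-l}\|X\|_F$. Therefore
\[
\|Q_{L,0}\|_F\le2\rho^L\|Q_{0,0}\|_F+4\sqrt N\hat r\,\beta K\sum_{l=0}^{L-1}\rho^{L-l},
\]
and the last sum is at most $1/(1-\rho)$. \qed

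\subsection{Proof of Theorem~\ref{thm}}

The columns of $Q_{L,0}$ sum to zero, so
\[
\sum_{i=1}^N\|w^i_{L,0}-w^*\|^2=\|Q_{L,0}\|_F^2+N\|\bar w_{L,0}-w^*\|^2\le\|Q_{L,0}\|_F^2+N\|x_{KL}\|^2 .
\]
The two lemmas and $\|Q_{0,0}\|_F\le\sqrt n\,\|Q_{0,0}\|$ give \eqref{eq:new}. Since $0<1-c_1\beta<1$ and $\tau(\beta)\ge1$, each term of \eqref{eq:new} is at most the corresponding term of \eqref{eq:old}.

Under (a) or (b), $\beta=\mathcal O(\epsilon)$ and $\beta K=\Theta(\sqrt\epsilon)$. For small $\epsilon$, conditions \eqref{eq:betaK} and \eqref{eq:small} therefore hold, and $\rho$ is bounded away from $1$. So the first term of \eqref{eq:new} is $\mathcal O(\epsilon)$. Choose the constant in $L$ so that $c_1\beta KL\ge\log(1/\epsilon)$. Then $(1-c_1\beta)^{KL}\le\epsilon$, and the second term is $\mathcal O(\epsilon)$ as well. \qed

\section{Necessity of a Step-Size Condition: Proof of Proposition~\ref{prop}}\label{app:ex}

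Take $n=2$, zero rewards, $\mu^i_{0,0}=0$, and a common initial vector $w_0$. Then $w^*=0$, and all agents follow $w_{t+1}=(I+\beta\phi_t\Delta_t^\top)w_t$. When the features are successive points of a curve $\gamma$ in the closed unit disc, this is an Euler scheme for
\[
\dot w=\beta\gamma\dot\gamma^\top w .
\]

\noindent{\bf 1) An expanding loop.}
Start with $\gamma=0$ and $w=v$, a unit vector. Move $\gamma$ radially to $v$, which turns $w$ into $e^{\beta/2}v$. Next move $\gamma$ along the unit circle at unit speed. The orthonormal coordinates $p=\gamma^\top w$ and $q=\dot\gamma^\top w$ start at $(e^{\beta/2},0)$ and satisfy $\dot p=(1+\beta)q$ and $\dot q=-p$. After time $\pi/(2\sqrt{1+\beta})$ we thus have $p=0$ and
\[
\|w\|=g:=\frac{e^{\beta/2}}{\sqrt{1+\beta}}>1 .
\]
Finally return $\gamma$ radially to $0$. This leaves $w$ unchanged, because $\dot\gamma^\top w=0$.

This loop maps $v$ to $gv'$ for some unit vector $v'$. Its image under a reflection exchanging $v$ and $v'$ is a loop that maps $v'$ to $gv$. So the solution operator $\Gamma$ of the two loops in succession has the eigenvalue $g^2>1$.

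\smallskip
\noindent{\bf 2) A finite chain.}
Partition the double loop with mesh $h$, including all corners among the partition points. Each Euler factor differs from the exact solution operator on its interval by a constant times the squared length of the interval, at most. Hence the product $\Gamma_h$ of these factors tends to $\Gamma$ as $h\to0$. Fix $h$ so small that every factor is invertible and $\Gamma_h$ has spectral radius greater than $1$. Choose a real $w_0$ with $\|\Gamma_h^jw_0\|\to\infty$.

Let the states be the partition times in cyclic order, with the first and last identified, and let their features be the corresponding points of the curve. The chain advances deterministically, except that it stays at the initial state with probability $\frac12$. It is irreducible and aperiodic. The features span $\mathbb R^2$, and the zero feature of the initial state excludes $\Phi u=\one$. So the assumptions hold.

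Waiting at the initial state does not change $w$, so after $j$ laps the parameter is $\Gamma_h^jw_0$. Within a lap it is multiplied by one of finitely many invertible matrices. Thus $\|w_t\|\to\infty$ almost surely, and Fatou's lemma gives $\mathcal E_L\to\infty$. \qed

\end{document}
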